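\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\centerline{Statistics}
\vskip 1.2cm
\begin{center}
{\LARGE Sharp lower bounds for the trend of a monotone random field}

\vskip 4mm
{\small Claude. Autonomous unpublished manuscript}
\end{center}
\vskip 4mm\hrule\vskip 3mm

{\small
\noindent{\bf Abstract}\medskip

\noindent
Let $X$ be a random field on $[0,1]^d$ that is nondecreasing in each coordinate, satisfies $0\le X\le M$ with $\E M^2<\infty$, and has a trend $\mu=\E X$ of class $C^2$. For $d=1$, suitable kernel estimators based on $n$ noisy, densely observed copies of $X$ are known to be asymptotically normal in the sup-norm. For $d\ge2$, we show that this holds for all fields with a given law of $M$ if and only if $\sum_j(\E[M^2;M>e^j]/j)^{1/2}<\infty$. When the series diverges, no estimator attains the rate $n^{-1/2}$ uniformly over these fields. If $d\ge2$, the grid is regular with mesh at most $n^{-1/2}$, and the second derivatives of $\mu$ are bounded by $1$, the minimax sup-norm risk under the constraint $\E M^2\le1$ is asymptotic to $\{(d-1)\log n/(8n)\}^{1/2}$. In the same setting we find the exact asymptotic risk for each law of $M$ such that the series diverges and $\PP(M>x)=\mathcal O(1/(x^2\log x))$.
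\medskip

\noindent{\bf R\'esum\'e}\medskip

\noindent
{\bf Minorations optimales pour la tendance d'un champ al\'eatoire monotone.}
Nous consid\'erons des champs positifs sur $[0,1]^d$, $d\ge2$, croissants en chaque coordonn\'ee, de tendance $C^2$ et observ\'es sur une grille assez fine. Contrairement au cas $d=1$, une enveloppe de carr\'e int\'egrable n'assure pas la normalit\'e asymptotique uniforme des estimateurs \`a noyau. Nous donnons la condition exacte sur la loi de l'enveloppe, ainsi que l'\'equivalent du risque minimax lorsque son second moment et les d\'eriv\'ees secondes de la tendance sont born\'es par $1$.
}
\vskip 3mm\hrule

\section{Introduction}

Dose--response surfaces for drug combinations and production surfaces in economics are examples of functional data that depend on several variables and are often taken to increase with each of them. A sample of such surfaces, recorded with noise on a grid $T_p\subset[0,1]^d$, can be written
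\begin{equation}\label{model}
Y_i(t)=X_i(t)+\varepsilon_i(t),\qquad 1\le i\le n,\quad t\in T_p,
\end{equation}
where the $X_i$ are independent copies of a random field $X$. The object of inference is the trend $\mu=\E X$.

For $d=1$, Degras \cite{D09} obtained the asymptotic normality of a kernel estimator of $\mu$ in the sup-norm when $X$ is mean-square continuous and its total variation is bounded by a random variable (r.v.) with finite variance. The argument rests on the preservation of monotonicity by the estimator. He suggested that his results should extend to multivariate processes, without fixing a notion of variation. The extension has since been made for H\"older paths with a square-integrable H\"older constant, in \cite{D11} and, for every $d$ and with optimal rates, in \cite{BHH}. For curves with no path regularity, \cite{CH} shows that the uniform risk contains a term of order $(\log n/n)^{1/2}$, and finds which logarithmic moduli of continuity remove it. Examples where the uniform central limit theorem fails are given in \cite{Hahn} for continuous processes, and in \cite{KKZ} for fields that are monotone in one of their two arguments. These works do not settle the case of fields that are monotone in every argument. Such fields are the basic examples of bounded variation in the sense of Arzel\`a, that is, along increasing chains \cite{CA}.

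This Note shows that the bounded variation theorem of \cite{D09} fails for these fields as soon as $d\ge2$, even when the trend is affine, and measures the failure. Section 2 gives the exact moment condition that must replace finite variance. Section 3 shows that the obstruction affects all estimators and computes the minimax risk with its constant. The proofs are in Section 4, and Section 5 discusses the scope of the results.

\section{An exact condition for asymptotic normality}

We use the following assumptions on the field and on the model (\ref{model}).
\begin{enumerate}\itemsep0pt
\item[(M.1)] The paths of $X$ are nondecreasing in each coordinate, and $0\le X(t)\le M$ for all $t$, where the r.v.\ $M$ satisfies $\E M^2<\infty$.
\item[(M.2)] $\mu$ is of class $C^2$ on $[0,1]^d$.
\item[(D.1)] $T_p=\{0,1/p,\dots,1\}^d$ with $p=p(n)\to\infty$.
\item[(D.2)] The errors are independent of each other and of the $X_i$, and are centered with a fixed variance $\sigma^2\ge0$.
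\end{enumerate}
Assumptions (D.1) and (D.2) are in force throughout. If $t\le t'$ coordinatewise and $x>0$, then
\begin{equation}\label{incr}
\E\big(X(t')-X(t)\big)^2\le x\big(\mu(t')-\mu(t)\big)+\E[M^2;M>x].
\end{equation}
Hence $X$ is mean-square continuous, and for $d=1$ it satisfies the assumptions (A.1), (A.2) and (A.3) of \cite{D09}.

We first consider product smoothers with bandwidth $h$,
\begin{equation}\label{est}
\widehat\mu(t)=\sum_{u\in T_p}w_{u_1}(t_1)\cdots w_{u_d}(t_d)\,\overline Y(u),\qquad \overline Y=\frac1n\sum_{i=1}^nY_i.
\end{equation}
The univariate weights are Lipschitz functions such that, for some constant $C$,
\begin{equation}\label{weights}
\sum_u w_u(x)=1,\qquad w_u(x)=0\ \text{ if }|x-u|>Ch,\qquad |w_u|+h|w_u'|\le \frac C{ph}.
\end{equation}
These standard conditions hold for Clark's estimator and for the local linear estimator, the two used in \cite{D09}. We write $\|\cdot\|$ for the sup-norm, $R$ for the covariance of $X$, and $\mathcal G(0,R)$ for a centered Gaussian field with covariance $R$. The relevant condition on $M$ is
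\begin{equation}\label{series}
\sum_{j\ge1}\Big(\frac{v_j}{j}\Big)^{1/2}<\infty,\qquad v_j=\E[M^2;M>e^j].
\end{equation}

\begin{theorem}\label{clt}
Let $d\ge2$, let $M\ge0$ satisfy $\E M^2<\infty$, and assume (\ref{weights}) with $h\to0$ and $ph^2\to\infty$.

(i) If (\ref{series}) holds, then $n^{1/2}(\widehat\mu-\E\widehat\mu)$ converges weakly to $\mathcal G(0,R)$ in $C([0,1]^d)$ for every $X$ satisfying (M.1) and (M.2).

(ii) If (\ref{series}) fails, there is a field $X$ with $C^1$ paths and an affine trend, satisfying (M.1) with the given law of $M$, for which $\mathcal G(0,R)$ is almost surely unbounded. For this field, both $n^{1/2}\|\widehat\mu-\E\widehat\mu\|$ and $n^{1/2}\|\widehat\mu-\mu\|$ tend to infinity in probability.
\end{theorem}

\noindent\emph{Remarks.}
\begin{enumerate}\itemsep0pt
\item[(1)] Part (i) is a short consequence of Ossiander's theorem \cite{Oss}. The new point is that the condition is necessary, for each law of $M$.
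\item[(2)] By the Cauchy--Schwarz inequality, (\ref{series}) holds if $\E[M^2(\log^+M)^{1+\eta}]<\infty$ for some $\eta>0$. The example $v_j\asymp 1/(j\log^2j)$ shows that $\E[M^2\log^+M]<\infty$ is not enough.
\item[(3)] The bands of \cite{D09} have the form $\widehat\mu(t)\pm c\,(\widehat R(t,t)/n)^{1/2}$, with $\widehat R(t,t)$ uniformly consistent. For the field in (ii), their coverage tends to zero for every constant $c$.
\end{enumerate}

\section{Exact minimax risk}

Let $\F(M)$ be the class of fields that satisfy (M.1) with a given law of $M$, and (M.2) with all second partial derivatives of $\mu$ bounded by $1$ in absolute value. Let $\F$ be the union of these classes over $\E M^2\le1$. Define $\F'$ like $\F$, but without monotonicity. For a class $\mathcal C$, put
\[
r_n(\mathcal C)=\inf_{\widetilde\mu}\ \sup_{X\in\mathcal C}\ \E\|\widetilde\mu-\mu\|,
\]
where the infimum is over all estimators in the model (\ref{model}).

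The upper bounds are attained by one linear estimator $\widehat\mu_*$. Assume that $p\ge n^{1/2}$ and let $h=\lfloor pn^{-1/4}\rfloor/p$. In one variable, take the knots $0,h,2h,\dots,(\lfloor1/h\rfloor-1)h,1$. At an interior knot, average the data at the $2ph+1$ design points within distance $h$. At $0$ and $1$, keep the observed value. Then interpolate linearly between knots. Let $W$ be this operation applied in each coordinate, and set $\widehat\mu_*=W\overline Y$. The operator $W$ has nonnegative weights, reproduces affine functions and preserves monotonicity.

\begin{theorem}\label{ball}
Let $p\ge n^{1/2}$. If $d=1$, then $r_n(\F)=\mathcal O(n^{-1/2})$. If $d\ge2$, then
\[
r_n(\F)\sim\Big(\frac{(d-1)\log n}{8n}\Big)^{1/2}.
\]
For every $d\ge1$, $r_n(\F')\sim\{d\log n/(8n)\}^{1/2}$. All three bounds are attained by $\widehat\mu_*$.
\end{theorem}

Thus monotonicity removes exactly one dimension from the constant. The logarithm disappears for curves because no dimension is left.

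We next fix the law of $M$. For $\ell\in\{1,2,\dots,\infty\}$ and $\tau\in(0,\infty]$, let $v_j(\tau)=\E[M^2;e^j<M\le\tau]$. Call a nonnegative sequence $(x_j)_{1\le j\le\ell}$ \emph{admissible} if $\sum_{i\ge j}x_i^2\le v_j(\tau)$ for all $j$. Define
\[
\Lambda(\ell,\tau)=\sup\Big\{\sum_jx_j:\ (x_j)\text{ admissible}\Big\},\qquad \kappa=\Big(\frac{d-1}2\Big)^{1/2},
\]
and put $\Lambda_n=\Lambda(\ell_n,\tau_n)$ with $\ell_n=\lfloor\frac14\log n\rfloor$ and $\tau_n=n^{1/2}/\log n$.

\begin{theorem}\label{law}
Let $d\ge2$, $p\ge n^{1/2}$ and $\E M^2<\infty$.

(i) If (\ref{series}) holds, then $r_n(\F(M))=\mathcal O(n^{-1/2})$.

(ii) If (\ref{series}) fails, then $\Lambda_n\to\infty$ and $r_n(\F(M))\ge(1-o(1))\,\kappa\Lambda_nn^{-1/2}$. If moreover
\begin{equation}\label{tail}
\PP(M>x)=\mathcal O\big(1/(x^2\log x)\big)\quad\text{as }x\to\infty,
\end{equation}
then $r_n(\F(M))\sim\kappa\Lambda_nn^{-1/2}$, and $\widehat\mu_*$ attains this risk.
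\end{theorem}

\noindent\emph{Remarks.}
\begin{enumerate}\itemsep0pt
\item[(1)] The lower bounds remain valid when the whole paths are observed without noise. The estimator $\widehat\mu_*$ does not use the law of $M$.
\item[(2)] Since $\E M^2<\infty$, condition (\ref{tail}) holds whenever $x^2\PP(M>x)$ is eventually nonincreasing.
\item[(3)] If $\PP(M>x)\sim c/(x\log x)^2$ with $c>0$, then
\[
r_n(\F(M))\sim\{c(d-1)\}^{1/2}\,\frac{\log\log n}{n^{1/2}}.
\]
Indeed $v_j\sim2c/j$, so admissible sequences satisfy
\[
\Big(\sum_jx_j\Big)^2\le\sum_{j\le\ell_n}\frac1j\,\sum_{j\le\ell_n}jx_j^2\le\sum_{j\le\ell_n}\frac1j\,\sum_{j\le\ell_n}v_j\sim2c\log^2\ell_n.
\]
Conversely, $v_j-v_j(\tau_n)=\mathcal O(1/\ell_n)$. For $0<\eta<1$, the sequence equal to $(1-\eta)(2c)^{1/2}/(j+1)$ on $j_0\le j\le\ell_n/\log\ell_n$ and to $0$ elsewhere is therefore admissible when $j_0$ and $n$ are large.
\item[(4)] The variational problem defining $\Lambda$ is of the kind that gives the ground state of Derrida's generalized random energy model \cite{Der,BK}. The proofs borrow two ideas from that theory: weighted partial sums over scales, and greedy descent in a tree. The use of independent signs to obtain exact sup-norm constants goes back to Korostelev \cite{Kor}.
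\end{enumerate}

\section{Proofs}

For a function $g$ of $(X,M)$ with independent copies $g_i$, write $\G g=n^{-1/2}\sum_{i=1}^n(g_i-\E g)$. A \emph{$\delta$-bracket} is a set $\{g:g^-\le g\le g^+\}$ with $\E(g^+-g^-)^2\le\delta^2$. Constants $c,C>0$ may change from line to line.

\subsection{Two lemmas}

\begin{lemma}\label{dual}
Let $\E M^2<\infty$.

(i) $\Lambda(\ell,\tau)$ lies between two absolute positive multiples of $\sum_{j\le\ell}(v_j(\tau)/j)^{1/2}$. The lower bound is reached by a single admissible sequence, also when it is infinite.

(ii) Let $\ell<\infty$ and $U=\#\{1\le j\le\ell:e^j<M\}$. There are numbers $1=\lambda_0\le\dots\le\lambda_\ell$ with $\lambda_j\le(1+j)^2$ and
\[
\sum_{j=1}^\ell\lambda_j^{-1}+\E[\lambda_UM^2;M\le\tau]\le2\Lambda(\ell,\tau)+1+\E M^2 .
\]
\end{lemma}

\begin{proof}
In this proof write $v_j$ for $v_j(\tau)$, and set $v_j=0$ for $j>\ell$.

(i) By Cauchy condensation, the sum is comparable to $S=\sum_{i\ge0}(2^iv_{2^i})^{1/2}$. The Cauchy--Schwarz inequality on the blocks $2^i\le j<2^{i+1}$ gives $\Lambda\le S$. Conversely, share $\Delta_i=v_{2^i}-v_{2^{i+1}}$ equally among the $x_j^2$ with $2^{i-1}<j\le2^i$. The resulting sequence is admissible, and its sum is at least $\sum_i(2^{i-1}\Delta_i)^{1/2}$. This is at least $cS$, because $v_{2^i}^{1/2}\le\sum_{k\ge i}\Delta_k^{1/2}$.

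(ii) The indices with $v_j=0$ force $x_j=0$. Discard them and set $\lambda_j^*=\infty$ for them. The remaining convex program is strictly feasible at $0$. Lagrange duality gives multipliers $\nu_j\ge0$ such that, with $\lambda_j^*=\nu_1+\dots+\nu_j$ and $\lambda_0^*=0$,
\[
2\Lambda=\sup_x\sum_j(2x_j-\lambda_j^*x_j^2)+\sum_j\nu_jv_j=\sum_{j\ge1}\frac1{\lambda_j^*}+\E[\lambda_U^*M^2;M\le\tau].
\]
Take $\lambda_j=\min\{\max(\lambda_j^*,1),(1+j)^2\}$. Then $\lambda_j\le\lambda_j^*+1$ and $1/\lambda_j\le1/\lambda_j^*+(1+j)^{-2}$.
\end{proof}

The next lemma is a bracketing inequality that keeps the Gaussian constant under a second moment only.

\begin{lemma}\label{max}
Let $\mathcal A$ be a finite family of r.v.\ with $|g|\le F$ for all $g\in\mathcal A$, where $\E F^2<\infty$.

(i) $\E\max_{g\in\mathcal A}\G g\le(2\E F^2\log\#\mathcal A)^{1/2}$.

(ii) Let $A\ge1$ and $r,\eta>0$. Suppose that for each $\delta\in(0,1]$ the family is covered by at most $A\delta^{-r}$ $\delta$-brackets. Then
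\[
\E\max_{g\in\mathcal A}|\G g|\le\{2(1+\eta)\,\E F^2\log(2A)\}^{1/2}+C(\eta,r).
\]
\end{lemma}

\begin{proof}
(i) We use Delyon's inequality \cite{Del}: $e^{y-y^2/6}\le1+y+y^2/3$ for all real $y$. It holds because $\log(1+y+y^2/3)-y+y^2/6$ has derivative $y^3/(9+9y+3y^2)$. Taking $y=\theta g_i/\sqrt n$ with $\theta>0$ gives
\[
\E\exp\Big\{\theta\,\G g-\frac{\theta^2}{6n}\sum_{i=1}^nF_i^2-\frac{\theta^2}3\E F^2\Big\}\le1 .
\]
Summing over $g$ and applying Jensen's inequality, we get $\theta\,\E\max\G g\le\log\#\mathcal A+\theta^2\E F^2/2$. Optimize in $\theta$.

(ii) Nonnegative variables have sub-Gaussian lower tails (see \cite{Mau}). Precisely, if $g\ge0$, then $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\E e^{-\theta\G g}\le e^{\theta^2\E g^2/2}$. For $N$ such variables with $\E g^2\le\delta^2$, it follows that
\begin{equation}\label{lowtail}
\E\max(-\G g)\le\delta(2\log N)^{1/2}.
\end{equation}
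Let $\delta_k=A^{-\eta/r}2^{-k}$ for $k\ge0$. The family $\mathcal A\cup(-\mathcal A)$ is covered by at most $N_k=2A^{1+\eta}2^{kr}$ $\delta_k$-brackets. For each $g$ in this family, select one bracket containing it at each level. Let $u_k$ be the minimum of $F$ and of the selected upper ends at levels $0,\dots,k$. Then $|u_0|\le F$, and $u_k$ decreases to $g$ in $L^2$, so
\[
\G g=\G u_0+\sum_{k\ge1}\big\{-\G(u_{k-1}-u_k)\big\}.
\]
There are at most $N_0$ variables $u_0$, and (i) applied to them gives the main term. The differences $u_{k-1}-u_k$ are nonnegative, have $L^2$ norm at most $\delta_{k-1}$, and number at most $N_k^{k+1}$. By (\ref{lowtail}), they contribute at most $\sum_{k\ge1}\delta_{k-1}\{2(k+1)\log N_k\}^{1/2}$. This sum is bounded uniformly in $A\ge1$.
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{upper}
Let $d\ge2$, $p\ge n^{1/2}$, $\ell_n\ge1$, $\E M^2\le K$ and $\eta>0$. There is $C=C(d,K,\sigma,\eta)$ such that, for all $X\in\F(M)$ and $\tau\in(0,\infty]$,
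\[
n^{1/2}\,\E\|\widehat\mu_*-\mu\|\le(1+\eta)\kappa\Lambda(\ell_n,\tau)+2n^{1/2}\E[M;M>\tau]+C .
\]
\end{proposition}

\begin{proof}
\emph{Bias and noise.} We have $n^{-1/4}/2\le h\le n^{-1/4}$. Taylor's formula gives $\|W\mu-\mu\|\le Ch^2\le Cn^{-1/2}$. Any function in the range of $W$ attains its sup-norm at a knot. The variances of the smoothed noise at the knots have sum at most
\[
\frac{\sigma^2}n\Big(2+\frac1{h(2ph+1)}\Big)^d\le\frac Cn .
\]
Therefore
\begin{equation}\label{reduce}
n^{1/2}\,\E\|\widehat\mu_*-\mu\|\le\E\|W\G X\|+C .
\end{equation}
This step uses neither monotonicity nor $d\ge2$.

\emph{Decomposition by amplitude.} Write $\ell=\ell_n$ and $f=(X-M/2)\1_{\{M\le\tau\}}$. Since $X=f+\frac12M\1_{\{M\le\tau\}}+X\1_{\{M>\tau\}}$,
\[
\E\|W\G X\|\le\E\|W\G f\|+K^{1/2}+2n^{1/2}\E[M;M>\tau].
\]
Take $U$ and $\lambda_j$ from Lemma \ref{dual}(ii). For $0\le j\le\ell$, with $\lambda_{\ell+1}^{-1}=0$, put
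\[
\rho_j=\lambda_j^{-1}-\lambda_{j+1}^{-1}\ge0,\qquad f_j=\lambda_U\1_{\{U\le j\}}f,\qquad V_j=\E[\lambda_U^2M^2;U\le j,\,M\le\tau].
\]
As $\sum_{j\ge i}\rho_j=\lambda_i^{-1}$, we have
\begin{equation}\label{mix}
f=\sum_j\rho_jf_j,\qquad\sum_j\rho_j=1,\qquad\sum_j\rho_j(j+V_j)\le2\Lambda(\ell,\tau)+1+K .
\end{equation}
The fields $f_j$ and $Wf_j$ are monotone. They have the envelope $F=\frac12\lambda_UM\1_{\{U\le j,\,M\le\tau\}}$, and $4\E F^2=V_j\le K(1+j)^4$.

\emph{Brackets.} Let $g(y)$ be nondecreasing on a finite ordered set, with $|g|\le F$. For $y\le y'$,
\[
\E\big(g(y')-g(y)\big)^2\le2\E[Fg(y')]-2\E[Fg(y)].
\]
The function $y\mapsto2\E[Fg(y)]$ is nondecreasing and varies by at most $4\E F^2$. The ordered set thus splits into at most
\begin{equation}\label{chain}
1+4\delta^{-2}\,\E F^2
\end{equation}
intervals, each of whose end values form a $\delta$-bracket.

For $j=\ell$, apply this to $Wf_\ell$ on each line of knots parallel to the last axis. There are at most $Ce^{(d-1)\ell}$ such lines.

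For $j<\ell$, use $\|W\G f_j\|\le\max_{T_p}|\G f_j|$. On $\{U\le j\}$ we have $M\le e^{j+1}$. The first derivatives of $\mu$ are bounded by $K^{1/2}+1$. Hence, for $t\le t'$,
\[
\E\big(f_j(t')-f_j(t)\big)^2\le\lambda_j^2e^{j+1}\big(\mu(t')-\mu(t)\big)\le C(1+j)^4e^j|t'-t| .
\]
Write $t=(s,y)$ with $s\in[0,1]^{d-1}$. Cut $[0,1]^{d-1}$ into $\lceil C(1+j)^4e^j\delta^{-2}\rceil^{d-1}$ equal cubes. For a cube with extreme corners $s^-\le s^+$, apply (\ref{chain}) to $y\mapsto f_j(s^-,y)$. Each resulting interval $[y^-,y^+]$ gives a $2\delta$-bracket with ends $f_j(s^-,y^-)$ and $f_j(s^+,y^+)$. These brackets cover $\{f_j(t):t\in T_p\}$.

\emph{Conclusion.} In both cases Lemma \ref{max}(ii) applies with $r=2d$ and $A=C(1+j)^{4d}e^{(d-1)j}$. Since $\log(2A)\le(1+\eta)(d-1)(j+C)$,
\[
\E\|W\G f_j\|\le(1+\eta)\kappa\{V_j(j+C)\}^{1/2}+C\le(1+\eta)\kappa\,\frac{j+V_j}2+C .
\]
Multiply by $\rho_j$, sum over $j$, and use (\ref{mix}).
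\end{proof}

\subsection{A family of monotone fields}\label{constr}

Distinct points of the hyperplane $t_1+\dots+t_d=1$ are not comparable, so a monotone field may oscillate along it. We let the paths of height $M$ oscillate on scales not much larger than $1/M$. Their contribution to the trend then has a small slope, and a bounded monotone component can cancel it.

Let $d\ge2$, $K\ge1$ and $0<\eta<1/8$, and suppose that
\begin{equation}\label{K}
\E M^2\le K,\qquad\E(M\wedge1)\ge1/K .
\end{equation}
For an integer $a$, put $b=\lfloor e^{(1-\eta)a}\rfloor$, $m=b^{d-1}$ and $\beta=\{2(1-\eta)\log m\}^{1/2}$. Let $\overline\Phi$ be the standard normal tail. Since $m\overline\Phi(\beta)\to\infty$ with $a$, we can take $a$ so large that
\begin{equation}\label{a}
3\le e^{\eta a/2},\qquad\log m\ge(1-2\eta)(d-1)a,\qquad\exp\{-m\overline\Phi(\beta)/4\}\le\eta .
\end{equation}
One more requirement is made below. The choice of $a$ depends only on $(d,K,\eta)$.

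\emph{The tree.} Let $\mathcal Q_0$ consist of the cube $[0,1/d]^{d-1}$. Cut each cube of $\mathcal Q_{k-1}$ into $m$ equal subcubes, and shrink each about its center by a factor $3$. The resulting cubes are its children, and all these children form $\mathcal Q_k$. For $Q\in\mathcal Q_k$, $k\ge1$, let $\psi_Q$ be a smooth function with values in $[0,1]$, equal to $1$ on $Q$ and supported in the interior of the unshrunk subcube. We take rescaled copies of one function. Their first and second partial derivatives are then bounded by $\Gamma_k$ and $\Gamma_k^2$, where
\[
\Gamma_k=C_0(3b)^k\le C_0e^{(1-\eta/2)ka},\qquad C_0=C_0(d)\ge1 .
\]

\emph{The paths.} Fix a smooth nondecreasing function $H$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Write $s=(t_1,\dots,t_{d-1})$ and $z=t_1+\dots+t_d-1$. Given signs $\zeta_Q=\pm1$, define
\[
Z_k(t)=H\Big(\Gamma_kz+\sum_{Q\in\mathcal Q_k}\zeta_Q\psi_Q(s)\Big).
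\]
The supports within one generation are disjoint. So the argument of $H$ has nonnegative partial derivatives, and $Z_k$ is monotone. For the same reason,
\[
Z_k=S_k+\sum_{Q\in\mathcal Q_k}\zeta_QD_Q,\qquad D_Q=\tfrac12\{H(\Gamma_kz+\psi_Q)-H(\Gamma_kz-\psi_Q)\},
\]
where $S_k$ is the average of $Z_k$ over all signs. We have $0\le S_k\le1$, and the first derivatives of $S_k$ are bounded by $C\Gamma_k$. The $D_Q$, $Q\in\mathcal Q_k$, have disjoint supports and second derivatives bounded by $C\Gamma_k^2$.

For $P\in\mathcal Q_l$, let $t_P\in[0,1]^d$ be the point with $z=0$ and $s$ equal to the center of $P$. Then
\begin{equation}\label{leaf}
D_Q(t_P)=\tfrac12\1_{\{P\subset Q\}}\qquad(Q\in\mathcal Q_k,\ 1\le k\le l).
\end{equation}

\emph{The amplitudes.} Let $(x_j)$ be admissible for $(\ell,\tau)$, with $x_j=0$ for $j>\ell$. For $k\ge1$, define $\alpha_k\ge0$ by $\alpha_k^2=(1-\eta)\sum_{ka\le j<(k+1)a}x_j^2$. By the Cauchy--Schwarz inequality,
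\begin{equation}\label{blocks}
\sum_jx_j\le(aK)^{1/2}+\Big(\frac a{1-\eta}\Big)^{1/2}\sum_k\alpha_k .
\end{equation}
Realize $M$ as $\chi(\omega)$, with $\chi$ nonincreasing and $\omega$ uniform on $(0,1)$. Let $E_0$ be an event of probability $\eta$, independent of $\omega$. Put $y_\infty=\PP(M>\tau)$, and let $y_k\ge y_\infty$ be the least number with $\int_{y_\infty}^{y_k}\chi^2=\sum_{j\ge ka}x_j^2$. The events $E_k=E_0^c\cap\{y_{k+1}<\omega<y_k\}$, $k\ge1$, are disjoint. By admissibility,
\[
e^{ka}<M\le\tau\ \text{ a.s.\ on }E_k,\qquad\E[M^2;E_k]=\alpha_k^2,\qquad\E[M;E_k]\le Ke^{-ka}.
\]

\emph{The field.} Define
\[
\varphi(t)=\frac12+\frac{t_1+\dots+t_d}{2d}-\frac1{\eta\,\E(M\wedge1)}\sum_{k\ge1}\E[M;E_k]\,S_k(t).
\]
The last term is of class $C^1$. It and its first derivatives are bounded by $CK^2\eta^{-1}\sum_{k\ge1}e^{-\eta ka/2}$, with $C$ independent of $a$. We require $a$ to be so large that this is at most $1/(2d)$. Then $\varphi$ is monotone with values in $[0,1]$, and
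\begin{equation}\label{field}
X=(M\wedge1)\1_{E_0}\,\varphi+M\sum_{k\ge1}\1_{E_k}Z_k
\end{equation}
has $C^1$ paths and satisfies (M.1). Whatever the conditional law of the signs given $(\omega,\1_{E_0})$,
\begin{equation}\label{mean}
\mu=\mu_0+\sum_k\sum_{Q\in\mathcal Q_k}\E[M\zeta_Q;E_k]\,D_Q,
\end{equation}
where $\mu_0$ is a fixed affine function.

\subsection{The lower bound}

\begin{proposition}\label{lower}
Let $d\ge2$ and $0<\eta<1/8$, and assume (\ref{K}). There are $C$ and $n_0$, depending only on $(d,K,\eta)$, such that
\[
n^{1/2}r_n(\F(M))\ge(1-7\eta)\kappa\Lambda_n-C\qquad(n\ge n_0).
\]
This remains true if the whole paths are observed and the loss is measured only on the set where $t_1+\dots+t_d=1$ and $t_1,\dots,t_{d-1}\le1/d$.
\end{proposition}

\begin{proof}
\emph{The prior.} Use the field (\ref{field}) with a sequence $(x_j)$ attaining $\Lambda_n$. Only the generations $1\le k\le l=\lfloor\ell_n/a\rfloor$ are involved. Let $L>\beta$ be a constant to be chosen, and call $k$ \emph{active} if $\alpha_k\ge L/\log n$. The other $\alpha_k$ have sum at most $L$. Put
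\[
q_k=\frac{\beta M\1_{E_k}}{\alpha_k\sqrt n}\quad\text{if $k$ is active},\qquad q_k=0\quad\text{otherwise}.
\]
Since $M\le\tau_n$ on $E_k$, we have $q_k\le\beta/L<1$. Given parameters $\vartheta_Q=\pm1$, let the signs $\zeta_Q$ be conditionally independent given $(\omega,\1_{E_0})$, with mean $\vartheta_Qq_k$ for $Q\in\mathcal Q_k$. By (\ref{mean}), the trend is
\[
\mu_\vartheta=\mu_0+\frac\beta{\sqrt n}\sum_{k\text{ active}}\alpha_k\sum_{Q\in\mathcal Q_k}\vartheta_QD_Q .
\]
Its second derivatives are bounded by $Cn^{-1/2}\sum_{k\le l}\Gamma_k^2\le Cn^{-\eta/4}$. All these fields therefore belong to $\F(M)$ for $n\ge n_0$. We draw the $\vartheta_Q$ independently and uniformly, and bound the Bayes risk.

\emph{Overlap of the two hypotheses at a cube.} Let $\mathcal D$ collect the $n$ copies of $(\omega,\1_{E_0})$. It is independent of $\vartheta$ and determines the copies $q_{k,i}$ of $q_k$. Given $\mathcal D$, the pairs $(\vartheta_Q,(\zeta_{Q,i})_{i\le n})$ are independent across cubes. If $Q\in\mathcal Q_k$ and $\vartheta_Q=\pm1$, the sign vector has the law $P_k^\pm$ of independent signs with means $\pm q_{k,i}$. Let $\pi_k$ be the total mass of $P_k^+\wedge P_k^-$. The log-likelihood ratio is $2\sum_i\zeta_i\operatorname{artanh}q_{k,i}$, so
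\[
\pi_k\ge P_k^+\Big(\sum_i\zeta_i\operatorname{artanh}q_{k,i}\le0\Big).
\]
By Lindeberg's theorem, the right side tends to $\overline\Phi(\beta)$ along any deterministic array with $\max_iq_{k,i}\to0$ and $\sum_iq_{k,i}^2\to\beta^2$. Hence there is $\delta=\delta(\beta)>0$ such that $\pi_k\ge\overline\Phi(\beta)/2$ whenever $\max_iq_{k,i}\le\delta$ and $|\sum_iq_{k,i}^2-\beta^2|\le\delta$.

For active $k$, the sum $\sum_iq_{k,i}^2$ has mean $\beta^2$ and variance at most $\beta^4/L^2$. By Chebyshev's inequality, we can fix $L=L(\beta,\eta)$ so that
\begin{equation}\label{overlap}
\PP\big(\pi_k\ge\overline\Phi(\beta)/2\big)\ge1-\eta\qquad\text{for every active }k .
\end{equation}

\emph{Hidden cubes.} Given $\mathcal D$, generate the sign vectors as follows. Declare $Q\in\mathcal Q_k$ \emph{hidden} with probability $\pi_k$, independently of $\vartheta$ and of the other cubes. If it is hidden, draw its vector from the normalized measure $P_k^+\wedge P_k^-$. Otherwise draw it from the normalized measure $P_k^{\vartheta_Q}-P_k^+\wedge P_k^-$. This leaves the joint law of parameters and data unchanged.

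Now condition on $\mathcal D$, the errors, all sign vectors, the set of hidden cubes, and the parameters of the other cubes. This fixes any estimator $\widetilde\mu$, while the hidden parameters remain independent and uniform. Thus $\widetilde\mu-\mu_\vartheta=g-\Delta$, where $g$ is fixed and
\[
\Delta=\frac\beta{\sqrt n}\sum_{k\text{ active}}\alpha_k\sum_{Q\in\mathcal Q_k\text{ hidden}}\vartheta_QD_Q
\]
is conditionally symmetric. Put $\|g\|_*=\max_{P\in\mathcal Q_l}|g(t_P)|$. From $\|g-\Delta\|_*+\|g+\Delta\|_*\ge2\|\Delta\|_*$ we obtain
\[
\E\|\widetilde\mu-\mu_\vartheta\|_*\ge\E\|\Delta\|_* .
\]

\emph{Descent in the tree.} Start at the root. At each generation, move to the first hidden child with $\vartheta_Q=1$ if there is one, and otherwise to the first child. Given $\mathcal D$ and the earlier generations, the second case has probability $(1-\pi_k/2)^m$. For active $k$, its unconditional probability is at most $2\eta$, by (\ref{a}) and (\ref{overlap}). The selected cube therefore satisfies $\E[\vartheta_Q\1_{\{Q\text{ hidden}\}}]\ge1-4\eta$.

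Evaluate $\Delta$ at $t_P$, where $P$ is the last selected cube. By (\ref{leaf}) and (\ref{blocks}),
\[
n^{1/2}\,\E\|\Delta\|_*\ge(1-4\eta)\frac\beta2\sum_{k\text{ active}}\alpha_k\ge(1-4\eta)\frac\beta2\Big(\frac{1-\eta}a\Big)^{1/2}\Lambda_n-C .
\]
By (\ref{a}), the coefficient of $\Lambda_n$ is at least $(1-4\eta)(1-\eta)(1-2\eta)^{1/2}\kappa\ge(1-7\eta)\kappa$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{clt}]
Let $W_n$ be the smoothing operator in (\ref{est}), and let $\xi$ be the smoothed average noise. In one variable, $\sup g^2\le2h^{-1}\int g^2+h\int g'^2$ for $h\le1$. Applying this in each coordinate and using (\ref{weights}), we get
\[
n\,\E\|\xi\|^2\le Cnh^{-d}\sum_{I\subset\{1,\dots,d\}}h^{2|I|}\int\E(\partial_I\xi)^2\le\frac{C\sigma^2}{(ph^2)^d}\to0,
\]
where $\partial_I$ differentiates once in each coordinate of $I$. It remains to study $W_n\G X$.

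(i) Ossiander's theorem \cite{Oss} states the following. If $\{X(t)\}$ is covered by $N(\delta)$ $\delta$-brackets and $\int_0^1\{\log N(\delta)\}^{1/2}\,\mathrm d\delta<\infty$, then $\G X$ converges weakly in the space of bounded functions to a version of $\mathcal G(0,R)$ whose paths are uniformly continuous for the $L^2$ distance.

Cut $[0,1]^d$ into $\lceil e^{2j}\rceil^d$ equal cubes and apply (\ref{incr}) to their extreme corners with $x=e^j$. This gives $\log N(\delta_j)\le Cj$ for $\delta_j=Ce^{-j/2}+v_j^{1/2}$. The integral is at most
\[
C+C\sum_j(j+1)^{1/2}(\delta_j-\delta_{j+1})\le C+C\sum_jj^{-1/2}\delta_j,
\]
which is finite by (\ref{series}). The limit has continuous paths because $X$ is mean-square continuous. By (\ref{weights}), $W_ng_n\to g$ uniformly whenever $g_n\to g$ uniformly and $g$ is continuous. The extended continuous mapping theorem \cite[Theorem 1.11.1]{VW} gives the result.

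(ii) Here $M$ is not a.s.\ zero, so (\ref{K}) holds for some $K$. By Lemma \ref{dual}(i), there is an admissible sequence for $\ell=\tau=\infty$ with infinite sum. Take the field (\ref{field}) with $\eta=1/10$ and with independent uniform signs, independent of $(\omega,\1_{E_0})$. Its trend is affine by (\ref{mean}), and $\sum_k\alpha_k=\infty$ by (\ref{blocks}).

The variables $M\1_{E_k}\zeta_Q$, $Q\in\mathcal Q_k$, have variance $\alpha_k^2$. They are uncorrelated with each other and with all square-integrable functions of $(\omega,\1_{E_0})$. For each $l$, the field $G=\mathcal G(0,R)$ is therefore distributed as
\[
\sum_{k\le l}\alpha_k\sum_{Q\in\mathcal Q_k}N_QD_Q
\]
plus an independent centered field, where the $N_Q$ are independent standard normal variables. Descend the tree by choosing at each step the child with the largest $N_Q$. Jensen's inequality and (\ref{leaf}) give
\[
\E\max_{P\in\mathcal Q_l}|G(t_P)|\ge c\sum_{k\le l}\alpha_k\to\infty .
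\]
A countable Gaussian family that is bounded with positive probability has an integrable supremum \cite{LS}. Hence $\sup_P|G(t_P)|=\infty$ almost surely.

Mean-square continuity and (\ref{weights}) give $\E(W_nX(t)-X(t))^2\to0$. So the finite-dimensional laws of $G_n=n^{1/2}(\widehat\mu-\E\widehat\mu)$ converge to those of $G$. Let $G_n'$ be an independent copy of $G_n$. For any nonrandom functions $g_n$, any $x>0$ and any finite set $I\subset[0,1]^d$,
\[
\limsup_n\PP(\|G_n+g_n\|\le x)^2\le\limsup_n\PP(\|G_n-G_n'\|\le2x)\le\PP\big(\max_I|G|\le\sqrt2\,x\big).
\]
The right side can be made arbitrarily small by the choice of $I$. Take $g_n=0$ and $g_n=n^{1/2}(\E\widehat\mu-\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ball}]
The smoothed empirical processes of $X$ and of $X-M/2$ differ by $\G M/2$, whose expected modulus is at most $1/2$. For $d=1$, the bound for $\F$ follows from (\ref{reduce}), (\ref{chain}) and Lemma \ref{max}(ii), applied to $X-M/2$ with $A=r=2$.

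For $d\ge2$, use Proposition \ref{upper} with $\tau=\infty$, together with $\Lambda(\ell_n,\infty)\le\ell_n^{1/2}$. For the lower bound, let $M=n^{1/3}$ with probability $(1-\eta)n^{-2/3}$, and $M=\eta^{1/2}$ otherwise. Then $\E M^2\le1$, condition (\ref{K}) holds with $K=\eta^{-1/2}$, and $\Lambda_n=\{(1-\eta)\ell_n\}^{1/2}$ for large $n$. Apply Proposition \ref{lower}, let $n\to\infty$ and then $\eta\to0$, and note that $\kappa^2\ell_n\sim(d-1)(\log n)/8$.

For $\F'$, use (\ref{reduce}) and apply Lemma \ref{max}(i) with $F=M/2$ to the values of $\pm W(X-M/2)$ at the $\mathcal O(n^{d/4})$ knots. This gives the upper bound. For the lower bound, take the preceding fields in dimension $d+1$ and compose them with the map
\[
s\in[0,1]^d\ \longmapsto\ \Big(\frac s{d+1},\ 1-\frac{s_1+\dots+s_d}{d+1}\Big).
\]
The second derivatives of the new trends are bounded by $4/(d+1)^2\le1$, so the new fields belong to $\F'$. The last assertion of Proposition \ref{lower} completes the proof.
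\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
Part (i) follows from Proposition \ref{upper} with $\tau=\infty$ and Lemma \ref{dual}(i). In part (ii), $v_j(\tau_n)\to v_j$ for each $j$, so the same lemma gives $\Lambda_n\to\infty$. Proposition \ref{lower} then gives the lower bound. Under (\ref{tail}),
\[
n^{1/2}\,\E[M;M>\tau_n]\le\frac{Cn^{1/2}}{\tau_n\log\tau_n}=\mathcal O(1),
\]
and Proposition \ref{upper} with $\tau=\tau_n$ gives the matching upper bound.
\end{proof}

\section{Discussion}

Whether the theorem of \cite{D09} extends to several variables depends on the notion of variation. Theorem \ref{clt} rules out Arzel\`a's notion and any weaker one. It does not rule out the stronger notion of Hardy and Krause. For instance, let $X$ be the mean-square continuous distribution function of a random measure with square-integrable mass. Its increments are bounded by the sums of those of its $d$ margins. The argument for (\ref{chain}) then gives $\mathcal O(\delta^{-2d})$ brackets, and Ossiander's theorem applies.

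Two cases are not settled here. If both (\ref{series}) and (\ref{tail}) fail, we prove that the rate $n^{-1/2}$ is unattainable, but our upper and lower bounds may differ because of the paths with height between $n^{1/2}/\log n$ and $n^{1/2}$. Also, the upper bounds assume $p\ge n^{1/2}$, which is the order of the grid condition in \cite[Theorem 2.2]{D09}. On coarser grids the lower bounds still hold, but noise and discretization may increase the risk.

\end{document}
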